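# Information Radius by Pointwise Minimisation

Claude

*Autonomous unpublished manuscript*

**Summary.** Sibson's theorem [8, Theorem 2.2] says that the infimum defining the information radius of finitely many probability measures is attained at exactly one measure, whose density is a normalised power mean of the given densities. The usual proof establishes a decomposition identity in three cases and then appeals to the positive-definiteness of information gain. This paper gives a proof which needs neither of these, nor the inequalities of Jensen or Hölder. One function of a real variable is minimised, and the resulting inequality is integrated once. The argument covers every order $0<\alpha\le\infty$ on an arbitrary measurable space, and positive-definiteness follows as a corollary. The one-variable minimisation is known for finite orders; its history is discussed in §3.

## 1. Information Gain

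Fix a measurable space $(X,\mathscr E)$ and an order $\alpha\in(0,\infty]$. The following quantities are due to Rényi [7] for finite $\alpha$, and appear in [8] for $\alpha=\infty$.

**Definition 1.1.** For probability measures $\mu\ll\nu$, with $p=d\mu/d\nu$, the *information gain* is

$$
I_\alpha(\mu|\nu)=
\begin{cases}
\int\log_2 p\,d\mu & (\alpha=1),\\[2pt]
\frac1{\alpha-1}\log_2\int p^{\alpha-1}\,d\mu & (\alpha\ne1,\infty),\\[2pt]
\log_2\operatorname{ess\,sup}_\mu p & (\alpha=\infty).
\end{cases}
$$

The value $+\infty$ is allowed. We shall handle the three cases together by means of the following function.

**Definition 1.2.** For $t>0$ put

$$
L(t)=
\begin{cases}
\ln t & (\alpha=1),\\[2pt]
(t^{\alpha-1}-1)/(\alpha-1) & (\alpha\neq1,\infty),\\[2pt]
0\ \text{ if } t\le1,\quad +\infty\ \text{ if } t>1 & (\alpha=\infty),
\end{cases}
$$

and let $L(\infty)=\lim_{t\to\infty}L(t)$.

The function $L$ is nondecreasing, and $L'(t)=t^{\alpha-2}$ when $\alpha<\infty$. The product $tL(t)$, read as $0$ at $t=0$, is bounded below on $[0,\infty)$. It is continuous there when $\alpha<\infty$, and vanishes on $[0,1]$ when $\alpha=\infty$.

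## 2. Information Radius

Take probability measures $\mu_1,\dots,\mu_n$ and nonnegative weights $w_1,\dots,w_n$, not all zero. Indices of weight zero play no part in Sibson's definitions, and only the ratios of the weights matter. We therefore assume, without loss, that $w_i>0$ and $\sum w_i=1$. A probability measure $\nu$ is *admissible* if $\nu\gg\bar\mu$, where $\bar\mu=\sum w_i\mu_i$.

**Definition 2.1.** For admissible $\nu$ put

$$
K(\nu)=
\begin{cases}
\sum w_i\,I_1(\mu_i|\nu) & (\alpha=1),\\[2pt]
\frac1{\alpha-1}\log_2\sum w_i\,2^{(\alpha-1)I_\alpha(\mu_i|\nu)} & (\alpha\ne1,\infty),\\[2pt]
\max_i I_\infty(\mu_i|\nu) & (\alpha=\infty).
\end{cases}
$$

The *information radius* $K_\alpha$ is the infimum of $K(\nu)$ over admissible $\nu$.

In terms of $L$, these definitions say that for every constant $c>0$

$$
L\!\left(\frac{2^{K(\nu)}}{c}\right)=\sum w_i\int L\!\left(\frac1c\,\frac{d\mu_i}{d\nu}\right)d\mu_i. \tag{1}
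$$

For $\alpha<\infty$ this is direct substitution. For $\alpha=\infty$, both sides are $0$ if $d\mu_i/d\nu\le c$ holds $\mu_i$-almost everywhere for every $i$, and both are $+\infty$ otherwise. The integrals exist in $(-\infty,\infty]$ because $tL(t)$ is bounded below.

For $a=(a_1,\dots,a_n)\in[0,\infty)^n$, let $M(a)$ be the power mean $(\sum w_ia_i^\alpha)^{1/\alpha}$, or $\max a_i$ if $\alpha=\infty$. With $1/\infty=0$, we have

$$
w_i^{1/\alpha}a_i\le M(a)\le\sum\nolimits_j a_j. \tag{2}
$$

Given a $\sigma$-finite $\lambda\gg\bar\mu$, write $p_i=d\mu_i/d\lambda$ and define

$$
r=M(p_1,\dots,p_n),\qquad C=\int r\,d\lambda,\qquad d\nu_0=\frac rC\,d\lambda .
$$

By (2), $0<C\le n$ and $\nu_0$ is admissible. Since $M$ is homogeneous, $r\,d\lambda=M(d\mu_1/d\bar\mu,\dots,d\mu_n/d\bar\mu)\,d\bar\mu$. Thus $C$ and $\nu_0$ do not depend on $\lambda$.

**Lemma 2.2.** *For $a\in[0,\infty)^n$ let*

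$$
\Phi(a,s)=s+\sum w_i\,a_i\,L(a_i/s),
$$

*where terms with $a_i=0$ are omitted. Then $\Phi(a,s)>\Phi(a,M(a))$ for every $s>0$ other than $M(a)$.*

*Proof.* If $a=0$, then $\Phi(a,s)=s$ for $s\ge0$. Otherwise, for $\alpha<\infty$,

$$
\frac{\partial\Phi}{\partial s}=1-\sum w_i\left(\frac{a_i}{s}\right)^{\alpha}=1-\left(\frac{M(a)}{s}\right)^{\alpha},
$$

which has the sign of $s-M(a)$. For $\alpha=\infty$, $\Phi(a,s)$ is $+\infty$ when $s<M(a)$ and is $s$ when $s\ge M(a)$. ⌟

The measure $\nu_0$ is the one specified in Sibson's theorem, which can now be stated and proved.

**Theorem 2.3** (Sibson). *Let $0<\alpha\le\infty$. Then $K(\nu)>K(\nu_0)$ for every admissible $\nu\ne\nu_0$. Hence the infimum $K_\alpha$ is attained at $\nu_0$ and nowhere else.*

*Proof.* Take $\lambda=\nu$, and write $p=(p_1,\dots,p_n)$. Then $d\mu_i/d\nu=p_i$, and $d\mu_i/d\nu_0=Cp_i/r$ holds $\mu_i$-almost everywhere. Apply (1) with $c=C$, first to $\nu$ and then to $\nu_0$. Since $\int C\,d\nu=\int r\,d\nu=C$, we obtain

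$$
\int\Phi(p,C)\,d\nu=C+L\!\left(\frac{2^{K(\nu)}}{C}\right),\qquad
\int\Phi(p,r)\,d\nu=C+L\!\left(\frac{2^{K(\nu_0)}}{C}\right).
$$

The second integral is finite: by (2), $|\Phi(p,r)|$ is at most a constant times $r$, because $tL(t)$ is bounded on $[0,w_i^{-1/\alpha}]$.

By Lemma 2.2, $\Phi(p,C)\ge\Phi(p,r)$ everywhere, with strict inequality where $r\ne C$. That set has positive $\nu$-measure, since $d\nu_0/d\nu=r/C$ and $\nu_0\neq\nu$. So the first integral exceeds the second. As $L$ is nondecreasing, $K(\nu)>K(\nu_0)$. ⌟

The value of the radius [8, Corollary 2.3] is found by substitution.

**Corollary 2.4.** *We have*

$$
K_1=\sum w_i\int p_i\log_2\frac{p_i}{r}\,d\lambda,\qquad
K_\alpha=\frac{\alpha}{\alpha-1}\log_2C\quad(\alpha\ne1,\infty),\qquad
K_\infty=\log_2C .
$$

*Proof.* Put $d\mu_i/d\nu_0=Cp_i/r$ in Definition 2.1, and integrate over $\{r>0\}$. For $\alpha=1$ we have $C=1$, which gives the first formula. For $\alpha\neq1,\infty$,

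$$
2^{(\alpha-1)K(\nu_0)}=C^{\alpha-1}\int r^{1-\alpha}\sum w_ip_i^\alpha\,d\lambda=C^{\alpha-1}\int r\,d\lambda=C^\alpha .
$$

For $\alpha=\infty$, each $Cp_i/r$ is at most $C$. The sets $\{p_i=r>0\}$ cover $\{r>0\}$, so for some $i$ the value $C$ is taken on a set of positive $\mu_i$-measure. ⌟

**Corollary 2.5.** *For $0<\alpha\le\infty$ and probability measures $\mu\ll\nu$, we have $I_\alpha(\mu|\nu)\ge0$, with equality only for $\mu=\nu$.*

*Proof.* Take $n=1$ and $\mu_1=\mu$ in Theorem 2.3. Then $\nu_0=\mu$ and $K(\nu_0)=0$. ⌟

## 3. Relation to Earlier Proofs

Sibson [8] deduces the theorem from Corollary 2.5 together with the identity

$$
K(\nu)-K(\nu_0)=I_\alpha(\nu_0|\nu), \tag{3}
$$

whose verification he omits. Nielsen [6, Proposition 1] supplies it, by separate calculations for $\alpha=1$, for $\alpha=\infty$ and for the remaining orders. This is the simplest earlier proof known to me. To be complete, it must also establish Corollary 2.5 beforehand. That takes a convexity inequality with its equality case for finite orders, and a further argument for order $\infty$ (Lemmas 1.3–1.5 of [8]). Accounts of the subsequent theory are given by Nakiboğlu [5] and by Esposito, Gastpar and Issa [3].

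The proof in §2 replaces both stages by one. For $n=1$ and $\alpha=1$, Lemma 2.2 is the inequality $\ln t\ge1-1/t$, and the proof of Theorem 2.3 is the textbook proof of Gibbs' inequality. The same steps prove the whole theorem, so no reduction from $n$ measures to one is needed. The order enters only in reading off (1), in the elementary bounds on $L$ and $M$, and in the lemma.

The saving concerns the full theorem proved from first principles. For a single order, with Corollary 2.5 granted, the route through (3) is also very short. It also gives the exact excess $K(\nu)-K(\nu_0)$, which is not part of the theorem and is not derived here.

Several ingredients are borrowed. For finite $\alpha$, $L$ is the deformed logarithm associated with Tsallis entropy [9]. Formula (1) with $c=1$ then expresses the familiar relation between information radius and $f$-divergences, noted in [8, proof of Theorem 2.7] and in [5]. The characterisation of power means as minimisers, which is Lemma 2.2 for finite $\alpha$, belongs to the theory of entropic means of Ben-Tal, Charnes and Teboulle [2]. The closest antecedent of the method is Amari [1], who shows by the calculus of variations that a normalised power mean of densities minimises an average $\alpha$-divergence. Masrani et al. [4, Appendix C] give the stationarity calculation for unnormalised densities. The term $s$ in $\Phi$ plays the part of a Lagrange multiplier term.

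What is added here is the comparison at the scale $c=C$, with $\nu$ itself as reference measure and with the limiting form of $L$ at $\alpha=\infty$. These choices turn the stationarity calculation into a proof of strict global minimality for all orders at once. I do not know of an earlier proof of Sibson's theorem in this form.

## References

1. Amari, S.: Integration of stochastic models by minimizing $\alpha$-divergence. Neural Computation **19**, 2780–2796 (2007).
2. Ben-Tal, A., Charnes, A., Teboulle, M.: Entropic means. J. Math. Anal. Appl. **139**, 537–551 (1989).
3. Esposito, A. R., Gastpar, M., Issa, I.: Sibson $\alpha$-mutual information and its variational representations. arXiv:2405.08352 (2024).
4. Masrani, V., Brekelmans, R., Bui, T., Nielsen, F., Galstyan, A., Ver Steeg, G., Wood, F.: $q$-Paths: generalizing the geometric annealing path using power means. arXiv:2107.00745 (2021).
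5. Nakiboğlu, B.: The Rényi capacity and center. arXiv:1608.02424 (2016).
6. Nielsen, F.: On a variational definition for the Jensen–Shannon symmetrization of distances based on the information radius. arXiv:2102.09728 (2021).
7. Rényi, A.: On measures of entropy and information. Proc. 4th Berkeley Sympos. Math. Statist. Probab., 547–561 (1961).
8. Sibson, R.: Information radius. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 149–160 (1969).
9. Tsallis, C.: Possible generalization of Boltzmann–Gibbs statistics. J. Stat. Phys. **52**, 479–487 (1988).
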